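\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\rank}{rank}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\e}{\mathbf{e}}

\begin{document}

\title{Sequential Differential Privacy by Gaussian Elimination: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sequential differential privacy (SDP) protects both the items in a user's history and their order.
Lin, Pan and Ming introduced it for cross-domain recommendation, and their main theorem states that a certain swap-or-replace mechanism is $\epsilon$-SDP.
However, the theorem is false as printed: with one padding zero and two items, the likelihood ratio reaches $\exp(2\epsilon)$.
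In this paper, we give a short proof of the claimed bound for every neighbouring pair on which it is true.
The exceptions are the swaps in padded rows, where the privacy loss is exactly $2\epsilon$.
We also show that the full $\epsilon$-SDP guarantee holds once the padding symbols are made distinct.
The main observation is that, without padding zeros, the mechanism performs Gaussian elimination, and its output probabilities are determined by the rank of a matrix.
Changing an item and swapping two items are both rank-one updates of that matrix.
\end{abstract}

\section{Introduction}

A sequential recommender predicts a user's next item from the items that came before it.
When one domain has little data, it can benefit from the histories that the same users have left in another.
Sharing those histories discloses what each user chose and in which order, so both need protection.

Lin, Pan and Ming~\cite{LPM} formalize this requirement as sequential differential privacy (SDP).
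Their system, PriCDSR, pads each history with zeros and perturbs it with a random mechanism $\M$ before it is shared.
Their main theorem~\cite[Theorem~1]{LPM} asserts that $\M$ is $\epsilon$-SDP.
Its proof, the only earlier one that we know of, follows two runs of $\M$ through eight subcases, three of which lead back into the case analysis.

The theorem cannot be proved exactly as stated, because it is false.
The mechanism can move a padding zero into the middle of a history, and the proof then treats that zero as an item.
Section~\ref{sec:counter} gives a counterexample of length three.

In this paper, we prove the sharp corrected statement by a simpler route.
The probability of an output depends on the input only through the number of steps at which $\M$ changes the row.
In the absence of zeros this number is the rank of a matrix, so both kinds of neighbours are handled together by subadditivity of rank.
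A Hamming distance bound handles padded rows.

The contributions are the following:
(i) we give a short proof of the bound $\exp(\epsilon)$ for the unmodified mechanism, covering all modifications and all swaps in unpadded rows;
(ii) we show that this bound fails for every other neighbouring pair, where the exact value is $\exp(2\epsilon)$;
(iii) we prove $\epsilon$-SDP for all neighbouring pairs when $\M$ is run with distinct padding symbols.

\section{Related Work}

\subsection{Differential Privacy for Sequences and Rankings}

PriCDSR~\cite{LPM} is the closest work, and both SDP and $\M$ are taken from it.
Each step of $\M$ is a form of randomized response~\cite{Warner}.
Condensed local differential privacy~\cite{CLDP} protects the length and content of a sequence.
Ranking differential privacy~\cite{XSC} and the shuffling framework of~\cite{Meehan} use Mallows models, in which the probability of a permutation decays exponentially with its distance from a reference permutation.

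Like the analysis of the exponential mechanism~\cite{MT}, our proof writes the output probability as an exponential of a score and bounds the sensitivity of that score.
Our task is to identify the score for $\M$.

\subsection{Cayley Distance and Rank Distance}

The Cayley distance between two permutations is the least number of swaps that turn one into the other.
It equals the rank of the difference of their permutation matrices, a special case of Carter's lemma on reflection length~\cite{Carter}.
Zanetti, Biller and Meidanis~\cite{ZBM} use this rank as a distance between genomes, and the work~\cite{ZOCM} extends it to genomes with different gene content.
P\u{a}un~\cite{Paun} samples the Mallows model for the Cayley distance by a relative of the swapping method, with steps that are uniform except for one weight, as those of $\M$ are.

The link between swaps and rank is therefore classical, and Lemma~\ref{lem:rank} is a version of it for sequences that need not contain the same items.
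What we add is its application to $\M$ and the treatment of padding.
Our proofs do not rely on any of these results.

\section{Preliminaries}

\subsection{Problem Definition}

There are $n$ users and $m$ items, with IDs $1,\ldots,m$.
The symbol $0$ is reserved for padding.
By a \emph{sequence} we mean a tuple of item IDs and zeros in which no item ID is repeated.
Given a history length $L$ and a parameter $\epsilon>0$, we want to bound how much a small change to one history can affect the distribution of the released data.

\subsection{Sequential Differential Privacy}

We restate the three definitions of~\cite{LPM}.

\begin{definition}[Sequential Data Matrix]
A sequential data matrix is an $n\times L$ matrix in which each row is a sequence whose zeros, if any, come first.
\end{definition}

\begin{definition}[Neighbouring Matrices]
Two distinct sequential data matrices are neighbouring if they differ in just one entry (a \emph{modification}) or by an exchange of two entries of one row (a \emph{swap}).
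\end{definition}

\begin{definition}[SDP]
A random mechanism $\mathcal{N}$ is $\epsilon$-SDP if, for all neighbouring $\R,\R'$ and all outputs $\A$,
\[
\Pr[\mathcal{N}(\R)=\A]\le\exp(\epsilon)\Pr[\mathcal{N}(\R')=\A].
\]
\end{definition}

Since the zeros come first in both matrices, a swap always exchanges two items.
We call it a \emph{padded swap} if its row contains a zero.

\section{The Mechanism and Its Repair}

\subsection{The Mechanism of PriCDSR}

The mechanism $\M$, as printed in~\cite[Eq.~(1) and Fig.~2]{LPM}, edits the rows independently and in place.
On each row it performs the following step for $\ell=1,\ldots,L$.
Here $c$ is the entry currently at position $\ell$, and $P$ is the set of nonzero IDs sampled at earlier steps.
\begin{enumerate}
\item Sample $i\in\{0,\ldots,m\}\setminus P$, with weight $\exp(\epsilon)$ on $i=c$ and weight $1$ on every other value.
\item If $i\ne0$ and $i$ occurs at a later position, exchange that entry with the one at position $\ell$. Otherwise, write $i$ at position $\ell$.
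\end{enumerate}
The row remains a sequence, and its first $\ell-1$ entries are the earlier samples.
Hence $c\notin P$, and the weights sum to $\exp(\epsilon)+m-|P|$.
The output row is the list of samples, so it determines the whole run.
We call a step a \emph{miss} if $i\ne c$.

\subsection{A Counterexample}
\label{sec:counter}

Let $n=1$, $m=2$ and $L=3$.
The rows $x=(0,1,2)$ and $x'=(0,2,1)$ are neighbouring.
Table~\ref{tab:counter} shows the unique run from each of them to $y=(1,0,2)$.
In both runs the total weights at the three steps are $\exp(\epsilon)+2$, $\exp(\epsilon)+1$ and $\exp(\epsilon)+1$.
Therefore
\[
\frac{\Pr[\M(x)=y]}{\Pr[\M(x')=y]}=\exp(2\epsilon),
\]
and $\M$ is not $\epsilon$-SDP.

\begin{table}[ht]
\caption{The two runs with output $(1,0,2)$. Rows are shown after each step.}
\label{tab:counter}
\centering
\begin{tabular}{cc|cc|cc}
\hline
Step & Sample & From $x$ & Weight & From $x'$ & Weight\\
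\hline
start &     & $(0,1,2)$ &                  & $(0,2,1)$ &    \\
1     & $1$ & $(1,0,2)$ & $1$              & $(1,2,0)$ & $1$\\
2     & $0$ & $(1,0,2)$ & $\exp(\epsilon)$ & $(1,0,0)$ & $1$\\
3     & $2$ & $(1,0,2)$ & $\exp(\epsilon)$ & $(1,0,2)$ & $1$\\
\hline
\end{tabular}
\end{table}

The gap in~\cite{LPM} is in Cases 2.1 and 2.2, which assume that sampling either of the two swapped symbols causes an exchange that makes the rows equal.
After step~1 above, one of those symbols is $0$, and sampling $0$ causes no exchange.

Deleting the condition $i\ne0$ would not restore the theorem.
That variant reaches $(1,0,0)$ with weights $1,\exp(\epsilon),\exp(\epsilon)$ from $(0,0,1)$, and with weights $1,1,1$ from its neighbour $(0,2,1)$.

\subsection{Distinct Padding}

We define $\M^*$ by changing only how padding is encoded:
\begin{enumerate}
\item Replace each zero in column $\ell$ by the dummy ID $m+\ell$.
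\item Run $\M$ with $m+L$ items and the same $\epsilon$.
\item Replace every dummy ID in the result by $0$.
\end{enumerate}
The outputs of $\M^*$ have the same format as those of $\M$, so the recommender that receives them needs no change.

\section{Privacy Analysis}

In this section, we determine the privacy loss of $\M$ on every neighbouring pair, and deduce that $\M^*$ has the guarantee claimed in~\cite{LPM}.

\begin{theorem}
\label{thm:exact}
For any neighbouring $\R$ and $\R'$,
\[
\max_{\A}\frac{\Pr[\M(\R)=\A]}{\Pr[\M(\R')=\A]}=
\begin{cases}
\exp(2\epsilon), & \text{padded swap},\\
\exp(\epsilon), & \text{otherwise},
\end{cases}
\]
where $\A$ ranges over the possible outputs.
In particular, $\M$ is $2\epsilon$-SDP, and this is optimal whenever $L\ge3$ and $m\ge2$.
\end{theorem}

\begin{theorem}
\label{thm:repair}
The mechanism $\M^*$ is $\epsilon$-SDP.
\end{theorem}

\subsection{Counting Misses}

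For sequences $x$ and $y$ of equal length, let $k(x,y)$ be the number of misses in the run from $x$ to $y$.
The weights of this run multiply to $\exp(\epsilon(L-k(x,y)))$, and the total weight at each step depends only on $y$.
Now let $\R$ and $\R'$ differ in a single row, where they hold $x$ and $x'$, and let $y$ be that row of $\A$.
The other rows and the total weights cancel, leaving
\begin{equation}
\label{eq:ratio}
\ln\frac{\Pr[\M(\R)=\A]}{\Pr[\M(\R')=\A]}
=\epsilon\,\bigl(k(x',y)-k(x,y)\bigr).
\end{equation}

Let $\bar y=(y_2,y_3,\ldots)$, and let $\bar x$ be the sequence left to process after the first step.
Thus $\bar x$ is $(x_2,x_3,\ldots)$, except that an occurrence of $y_1$ is replaced by $x_1$ when $y_1\ne0$.
Writing $[\cdot]$ for an indicator, we have
\begin{equation}
\label{eq:rec}
k(x,y)=[x_1\ne y_1]+k(\bar x,\bar y),
\end{equation}
with $k=0$ for empty sequences.

Let $\E(x)$ be the one-hot matrix of a zero-free sequence $x$, whose $\ell$-th row is the unit vector $\e_{x_\ell}$.

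\begin{lemma}
\label{lem:rank}
If $x$ and $y$ are zero-free, then
\[
k(x,y)=\rank\bigl(\E(x)-\E(y)\bigr).
\]
\end{lemma}

\begin{proof}
If $x_q=y_1$ for some $q>1$, add row $1$ of $\E(x)-\E(y)$ to row $q$, which becomes $\e_{x_1}-\e_{y_q}$.
Whether or not such a $q$ exists, the rows below the first now form $\E(\bar x)-\E(\bar y)$.
They vanish in column $y_1$, since $y_1$ occurs in neither $\bar x$ nor $\bar y$.
The first row is zero if $x_1=y_1$, and otherwise has $-1$ in that column.
So the rank also satisfies recursion~\eqref{eq:rec}.
\end{proof}

The next lemma is needed only for zero padding, and hence not for Theorem~\ref{thm:repair}.
Let $d$ denote Hamming distance.

\begin{lemma}
\label{lem:hamming}
For all sequences $x,x',y$ of equal length,
\[
|k(x,y)-k(x',y)|\le d(x,x').
\]
\end{lemma}

\begin{proof}
Put $\delta=\bigl|[x_1\ne y_1]-[x'_1\ne y_1]\bigr|$.
By~\eqref{eq:rec} and induction on the length, it suffices to show that $\delta+d(\bar x,\bar x')\le d(x,x')$.
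Since $\delta\le[x_1\ne x'_1]$, this holds if the first step creates no new disagreement.
It creates one at a position $q>1$ only if $x_q=x'_q=y_1\ne0$ and $x_1\ne x'_1$.
As items are not repeated, $q$ is then unique and neither $x_1$ nor $x'_1$ equals $y_1$.
So $\delta=0$, and the disagreement gained at $q$ is offset by the one removed at position $1$.
\end{proof}

\subsection{Proofs of the Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
By~\eqref{eq:ratio}, we must show that the maximum over $y$ of $\Delta=k(x',y)-k(x,y)$ is $2$ for a padded swap and $1$ otherwise.

\textbf{Upper bounds.}
Suppose that $x$ and $x'$ are zero-free.
We may replace the zeros of $y$ by distinct new IDs, because sampling $0$ and sampling a new ID are both misses that leave the later entries alone.
For a modification and a swap alike, the nonzero rows of $\E(x')-\E(x)$ are $\pm(\e_a-\e_b)$, where $a$ and $b$ are the two items involved.
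Lemma~\ref{lem:rank} and subadditivity of rank give
\begin{equation}
\label{eq:one}
\Delta\le\rank\bigl(\E(x')-\E(x)\bigr)=1.
\end{equation}
If $x$ or $x'$ contains a zero, Lemma~\ref{lem:hamming} gives $\Delta\le1$ for a modification and $\Delta\le2$ for a swap.

\textbf{Tightness.}
The output $y=x$ gives $\Delta\ge1$, since a run has no misses exactly when it returns its input.
For a padded swap of positions $p<q$, we have $x_1=0$ and $p>1$.
Let $y$ be $x$ with entries $1$ and $p$ exchanged.
From $x$, the first step already produces $y$, so $k(x,y)=1$.
From $x'$, the first step misses and produces $y$ with entries $p$ and $q$ exchanged.
Step $p$ then overwrites $x_q$ by $0$, step $q$ overwrites $0$ by $x_q$, and no other step misses.
Hence $k(x',y)=3$ and $\Delta=2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:repair}]
After the dummy IDs are inserted, a modification still changes one entry and a swap still exchanges two items.
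Neighbouring matrices thus become zero-free neighbouring matrices, whose likelihood ratios are at most $\exp(\epsilon)$ by~\eqref{eq:ratio} and~\eqref{eq:one}.
Summing over the outputs that become $\A$ when the dummy IDs are replaced by zeros gives the claim.
\end{proof}

\section{Conclusions and Future Work}

We have shown that, on zero-free sequences, the PriCDSR mechanism counts the pivots of a Gaussian elimination, so that its protection of both IDs and order follows from one rank inequality.
With zero padding, the $\epsilon$-SDP claim of~\cite{LPM} fails precisely on padded swaps.
It can be restored either by running $\M$ with parameter $\epsilon/2$ or by using $\M^*$.

The two repairs can add very different amounts of noise.
Take $\epsilon=10$ and $m=59{,}513$, as for the Movie domain in~\cite{LPM}, and any $L\le100$.
The first step keeps its entry with probability about $0.27$ under both $\M$ and $\M^*$, but about $0.0025$ when $\epsilon$ is halved.
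We have run no recommendation experiments, and measuring the accuracy obtained with $\M^*$ is left for future work.

\end{document}
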